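# A SHORT PROOF OF BERGER'S ALMOST SURE INVARIANCE PRINCIPLE FOR LINEAR STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger (1997) proved that a linear stochastic approximation process inherits an almost sure invariance principle, with a rate, from the partial sums of its errors. His hypotheses are that the coefficient matrices have bounded average norm and that their averages converge at a polynomial rate to a sufficiently stable matrix. We give a short, self-contained proof under the same hypotheses. It uses no products of matrices and also improves the exponent in the rate.

*AMS subject classifications.* Primary 62L20; secondary 60F17.

*Key words and phrases.* Stochastic approximation, linear filtering, almost sure invariance principles.

## 1. Introduction

All random variables are defined on one probability space. We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and give $d\times d$ matrices the induced operator norm. We write $[t]$ for the integer part of $t$, and $s^A:=e^{A\log s}$ for a matrix $A$ and $s>0$.

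Suppose that a response $y_n$ is to be predicted linearly from a vector $x_n$. The optimal coefficient vector $\theta^*$ can be estimated recursively by $\theta_{n+1}=\theta_n+n^{-1}x_n(y_n-x_n^T\theta_n)$. The error $U_n=\theta_n-\theta^*$ then obeys

$$U_{n+1}=(I-n^{-1}\Gamma_n)U_n+n^{-1}V_n,\qquad n\in\mathbb N, \tag{1.1}$$

with $\Gamma_n=x_nx_n^T$ and $V_n=x_n(y_n-x_n^T\theta^*)$. In such applications the matrices $\Gamma_n$ do not converge, although their averages tend to a matrix $\Gamma$.

For convergent $\Gamma_n$, limit theorems for (1.1) are due to Fabian (1968), Walk (1977) and Berger (1986), among others. When only the averages converge, Walk and Zsidó (1989) proved almost sure convergence and Walk (1988) proved invariance principles. Almost sure invariance principles with rates were obtained by Heunis (1994) under mixing conditions, and by Kouritzin (1996) from an invariance principle for the pairs $(\Gamma_n,V_n)$. Berger (1997) showed that an invariance principle is needed only for the $V_n$, provided that the averages of the $\Gamma_n$ converge at a polynomial rate. The later work of Tadić (2004) and of Kouritzin and Sadeghi (2015) concerns the rate at which $U_n$ tends to zero. Zhang (2016) gives Gaussian approximations for nonlinear procedures with martingale errors.

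Berger's proof compares the products $(I-n^{-1}\Gamma_n)\cdots(I-k^{-1}\Gamma_k)$ with their constant coefficient analogues, by a double partial summation and an induction on the decay exponent. It then estimates five error terms, two of them by blocking. For the case $\Gamma_n\equiv\Gamma$ it appeals to Berger (1986).

Our purpose is to prove the theorem without any of these steps. Put $A_n:=n^{-1}\sum_{k\le n}(\Gamma_k-\Gamma)$. The argument has two parts.

1. Multiplying (1.1) by $n(I+A_n)$ and summing gives, up to a remainder, the integral equation solved by the approximating Gaussian process.
2. The remainder is controlled by a weighted running maximum of the $\|U_k\|$. The resulting inequality shows that this maximum is bounded, and it then is the invariance principle.

The individual devices have precedents. The factor $I+A_n$ is the near-identity substitution of the method of averaging [Bogoliubov and Mitropolsky (1961); compare the perturbation methods in Kushner and Yin (2003)]. Partial summation against the averaged coefficients appears in Walk and Zsidó (1989) and in Berger (1997). Comparing a summed recursion with an integral equation is familiar from urn models [Bai, Hu and Zhang (2002)]. Splitting the errors by weighted averaging, as in Lemma 3.2, is in the spirit of Wang, Chong and Kulkarni (1997), and the estimate in that lemma is of the type introduced by Young (1936). No result from these works is used below.

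## 2. The result

Let $U_n$, $V_n$ and $\Gamma_n$ be random vectors and matrices satisfying (1.1), and let $\Gamma$ be a fixed matrix. Put $\Lambda:=\Gamma-I$, $S_0:=0$ and $S_n:=V_1+\dots+V_n$. The hypotheses are those of Berger (1997).

**Condition 2.1.** For some $\gamma>\frac12$,
$$\|e^{-u\Gamma}\|\le e^{-\gamma u}\qquad\text{for all }u>0. \tag{2.1}$$

**Condition 2.2.** For some $q\in(0,1)$,
$$\Big\|\sum_{k=1}^n(\Gamma_k-\Gamma)\Big\|=O(n^q)\quad\text{a.s.} \tag{2.2}$$

**Condition 2.3.**
$$\sum_{k=1}^n\|\Gamma_k\|=O(n)\quad\text{a.s.} \tag{2.3}$$

**Condition 2.4.** There are a number $\eta\in(0,\min\{\frac12,\gamma-\frac12\})$ and an $\mathbb R^d$-valued Brownian motion $W$ (centered, with arbitrary covariance matrix and $W(0)=0$) such that
$$\|W(t)-S_{[t]}\|=O(t^{1/2-\eta})\quad\text{a.s. for }t\ge1. \tag{2.4}$$

**Theorem 2.1.** *Assume Conditions 2.1–2.4, and let*
$$Y(t):=W(t)-\Lambda\int_0^1s^{\Lambda-I}W(st)\,ds.$$
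*Then, for every $\sigma\in[0,\min\{\frac12(1-q),\eta\})$,*
$$\lim_{t\to\infty}t^{-1/2+\sigma}\,\big\|[t]U_{[t+1]}-Y(t)\big\|=0\quad\text{a.s.} \tag{2.5}$$

The proof occupies Sections 3 and 4. The only probabilistic theorem it quotes is the law of the iterated logarithm for Brownian motion.

**Remark 2.1.** Theorem 2.1 of Berger (1997) asserts (2.5) for $0\le\sigma<\min\{\frac13(1-q),\eta,\gamma-\frac12-\eta\}$. It is therefore contained in the theorem above.

**Remark 2.2.** The Appendix, which is not needed for Theorem 2.1, treats Berger's extension to more general Gaussian processes. It also shows that $\frac12(1-q)$ cannot be replaced by a larger number under Conditions 2.1–2.4.

## 3. Auxiliary results

Assume Conditions 2.1–2.4. Given $\sigma$ as in the theorem, fix $p$ with
$$\max\{\tfrac q2,\tfrac12-\eta\}<p<\tfrac12-\sigma. \tag{3.1}$$
Then $p>1-\gamma$ and $0<p<\frac12<p+1-q$. All estimates below hold outside a null set. The letter $C$ denotes finite constants that may depend on the sample point and the fixed parameters, but not on indices or time variables.

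The law of the iterated logarithm at zero and at infinity, together with (2.4), gives
$$\|W(t)\|\le Ct^p(1+t)^{1-q},\qquad \|W(t)-S_{[t]}\|\le Ct^p\qquad\text{for all }t>0. \tag{3.2}$$

Let $A_0:=0$ and $A_k:=k^{-1}\sum_{j\le k}(\Gamma_j-\Gamma)$. By (2.2) and the identity $k(A_k-A_{k-1})=\Gamma_k-\Gamma-A_{k-1}$,
$$\|A_k\|\le Ck^{q-1},\qquad \|A_k-A_{k-1}\|\le Ck^{-1}(1+\|\Gamma_k\|). \tag{3.3}$$

**Lemma 3.1.** $\displaystyle\sum_{k=1}^nk^{p-1}(1+\|\Gamma_k\|)\le Cn^p$.

*Proof.* By (2.3), the terms with $2^j\le k<2^{j+1}$ contribute at most $C2^{jp}$. Sum over the $j$ with $2^j\le n$. □

**Lemma 3.2.** $\displaystyle\Big\|\sum_{k=1}^nA_kV_k\Big\|\le Cn^p$.

*Proof.* Define $Z_0:=0$ and
$$Z_k:=(1-k^{-q})Z_{k-1}+W(k)-W(k-1).$$
Then $Z_k$ has the law of $c_k^{1/2}W(1)$, where $c_0=0$ and $c_k=(1-k^{-q})^2c_{k-1}+1$. By induction, $c_k\le(1-k^{-q})k^q+1=k^q$. Since $p>q/2$, the series $\sum_kE\|k^{-p}Z_k\|^m$ converges for large $m$. Hence $\|Z_k\|\le Ck^p$ a.s.

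With $B_k:=S_k-W(k)+Z_k$ and $v_k:=k^{-q}Z_{k-1}$, we thus have
$$V_k=B_k-B_{k-1}+v_k,\qquad B_0=0,\qquad\|B_k\|\le Ck^p,\qquad\|v_k\|\le Ck^{p-q}. \tag{3.4}$$
Partial summation gives
$$\sum_{k=1}^nA_kV_k=A_nB_n-\sum_{k=1}^n(A_k-A_{k-1})B_{k-1}+\sum_{k=1}^nA_kv_k.$$
By (3.3) and (3.4), the first term has norm at most $Cn^p$, and the $k$th term of either sum on the right has norm at most $Ck^{p-1}(1+\|\Gamma_k\|)$. Now apply Lemma 3.1. □

For measurable $F\colon(0,\infty)\to\mathbb R^d$, put
$$TF(t):=F(t)-\Lambda\int_0^1s^{\Lambda-I}F(st)\,ds$$
whenever the integral exists. Thus $Y=TW$.

**Lemma 3.3.** *Let $t>0$.*

(a) *If $\|F(r)\|\le Kr^p$ for $0<r\le t$, then $TF(t)$ exists and $\|TF(t)\|\le CKt^p$, where $C$ depends only on $\|\Lambda\|$, $\gamma$ and $p$.*

(b) *Let $u\colon[0,\infty)\to\mathbb R^d$ be constant on each interval $[n,n+1)$. Put $J(r):=\int_0^ru(s)\,ds$ and $F(r):=ru(r)+\Lambda J(r)$. Then $TF(t)=tu(t)$.*

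*Proof.* By (2.1), $\|s^{\Lambda}\|\le s^{\gamma-1}$ for $0<s\le1$. Part (a) follows, because $\int_0^1s^{\gamma-2+p}\,ds<\infty$.

For (b), the function $s\mapsto s^\Lambda J(st)$ is continuous on $(0,1]$ and is $O(s^\gamma)$ as $s\to0$. Except at finitely many points, its derivative is $s^{\Lambda-I}F(st)$. Therefore $\int_0^1s^{\Lambda-I}F(st)\,ds=J(t)$, and $TF(t)=F(t)-\Lambda J(t)=tu(t)$. □

## 4. Proof of Theorem 2.1

Multiply (1.1) on the left by $n(I+A_n)$ and use
$$n(I+A_n)=(n-1)(I+A_{n-1})+\Gamma_n-\Lambda.$$
The terms $\pm\Gamma_nU_n$ cancel, leaving
$$n(I+A_n)U_{n+1}=(n-1)(I+A_{n-1})U_n-\Lambda U_n+V_n+A_n(V_n-\Gamma_nU_n).$$
Summing, we obtain for $n\ge0$
$$nU_{n+1}+\Lambda\sum_{k=1}^nU_k=S_n+R_n, \tag{4.1}$$
where
$$R_n:=\sum_{k=1}^nA_kV_k-\sum_{k=1}^nA_k\Gamma_kU_k-nA_nU_{n+1}. \tag{4.2}$$

Introduce the finite, nondecreasing sequence
$$M_n:=1+\max_{1\le k\le n+1}k^{q-p}\|U_k\|,\qquad n\ge0.$$
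By (3.3), $\|A_k\Gamma_kU_k\|\le CM_nk^{p-1}\|\Gamma_k\|$ for $k\le n$, and $\|nA_nU_{n+1}\|\le CM_nn^p$. Lemmas 3.1 and 3.2 therefore give
$$\|R_n\|\le CM_nn^p. \tag{4.3}$$

Take $u(t):=U_{[t]+1}$ in Lemma 3.3(b). By (4.1), the corresponding function $F$ is
$$F(t)=S_n+R_n+(t-n)\Gamma U_{n+1},\qquad n=[t].$$
The last term has norm at most $C\min\{t,1\}M_n(n+1)^{p-q}\le CM_nt^p$. With (3.2) and (4.3), this shows that $\|F(t)-W(t)\|\le CM_{[t]}t^p$ for all $t>0$. Since $tu(t)-Y(t)=T(F-W)(t)$ and $(M_n)$ is nondecreasing, Lemma 3.3(a) yields
$$\|tU_{[t]+1}-Y(t)\|\le CM_{[t]}\,t^p\qquad\text{for all }t>0. \tag{4.4}$$

It remains to show that $(M_n)$ is bounded. By (3.2) and Lemma 3.3(a) with $K=C(1+n)^{1-q}$, we have $\|Y(n)\|\le Cn^{p+1-q}$. Taking $t=n$ in (4.4), we find a constant $C_0$ such that
$$1+(n+1)^{q-p}\|U_{n+1}\|\le C_0+C_0n^{q-1}M_n\qquad\text{for all }n\ge1.$$
For large $n$ we have $C_0n^{q-1}\le\frac12$. Then $M_n\le\max\{M_{n-1},\,C_0+\frac12M_n\}$, and hence $M_n\le\max\{M_{n-1},\,2C_0\}$. So $(M_n)$ is bounded.

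Consequently $\|U_n\|\le Cn^{p-q}$, and (4.4) gives
$$\|[t]U_{[t+1]}-Y(t)\|\le Ct^p+\|U_{[t]+1}\|\le Ct^p\qquad\text{for }t\ge1.$$
As $p<\frac12-\sigma$, this proves (2.5). □

## APPENDIX

### An extension

Berger (1997, Theorem 2.1′) also allows the following condition in place of Condition 2.4.

**Condition 2.4′.** There are a number $\eta\in(0,\min\{\frac12,\gamma-\frac12\})$ and a centered $\mathbb R^d$-valued Gaussian process $(X(t))_{t\ge0}$ with continuous paths such that, for all $\varepsilon>0$ and $\rho\in(\frac13,1)$,
$$E\|X(n)\|^2=o(n^{1+\varepsilon}),\qquad\max_{1\le j\le n^\rho}E\|X(n+j)-X(n)\|^2=o(n^{\rho+\varepsilon}), \tag{A.1}$$
$$\|X(t)-S_{[t]}\|=O(t^{1/2-\eta})\quad\text{a.s. for }t\ge1. \tag{A.2}$$

**Theorem 2.1′.** *Under Conditions 2.1–2.3 and 2.4′, relation (2.5) holds for every $\sigma\in[0,\min\{\frac12(1-q),\frac13,\eta\})$, with $Y$ replaced by*
$$\hat Y(t):=X(t)-(1+t)^{-1}\Lambda\int_0^t\Big(\frac{1+s}{1+t}\Big)^{\Lambda-I}X(s)\,ds.$$

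This range of $\sigma$ again contains Berger's, which is the one in Remark 2.1.

*Proof.* Since $\sigma<\frac13$, we may enlarge $q$ if necessary so that $q>\frac13$ and still $\sigma<\frac12(1-q)$. Choose $p$ as in (3.1). Put $\hat X(t):=X(t-1)$ for $t\ge1$ and $\hat X(t):=0$ for $t<1$. A change of variables gives $\hat Y(t)=T\hat X(t+1)$. The argument of Section 4 depends on $W$ only through (3.2) and (3.4), so we verify these with $\hat X$ in place of $W$.

By (A.1), Gaussian tail bounds and the Borel–Cantelli lemma,
$$\|X(n)\|\le Cn^{p+1-q},\qquad\max_{1\le j\le n^q}\|X(n+j)-X(n)\|\le Cn^p. \tag{A.3}$$
Together with (A.2), this gives $\|V_n\|\le Cn^p$, and then both bounds in (3.2) for $\hat X$.

Next let $m_1:=1$ and $m_{\ell+1}:=m_\ell+[m_\ell^q]$. Let $L$ be the polygonal function through $(0,0)$ and the points $(m_\ell,X(m_\ell))$. Since $m_{\ell+1}\le2m_\ell$, (A.3) implies
$$\|X(k)-L(k)\|\le Ck^p,\qquad\|L(k)-L(k-1)\|\le Ck^{p-q}.$$
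Thus (3.4) holds with $B_k:=S_k-L(k)$ and $v_k:=L(k)-L(k-1)$.

Section 4 now yields $\|U_n\|\le Cn^{p-q}$ and, for $t\ge1$ and $n=[t]$,
$$\|(t+1)U_{n+2}-\hat Y(t)\|\le Ct^p.$$
Finally, by (1.1),
$$(t+1)U_{n+2}-nU_{n+1}=(t-n)U_{n+2}+V_{n+1}+(I-\Gamma_{n+1})U_{n+1}.$$
The right side is $O(t^p)$, because (2.2) implies $\|\Gamma_n\|\le Cn^q$. □

### The exponent

In the following example the $\Gamma_k$ depend on future values of $W$, which Conditions 2.1–2.4 permit.

**Proposition A.1.** *Let $q\in(0,1)$ and $\eta\in(\frac12(1-q),\frac12)$. There is a one-dimensional recursion (1.1) that satisfies Conditions 2.1–2.4 with these $q$ and $\eta$, and for which (2.5) fails when $\sigma=\frac12(1-q)$.*

*Proof.* Take $\Gamma=1$, $\gamma\in(\frac12+\eta,1)$, $U_1=0$, a standard Brownian motion $W$, and $V_k=W(k)-W(k-1)$. Conditions 2.1 and 2.4 hold, and $Y=W$.

Let $m_1:=1$ and $m_{\ell+1}:=m_\ell+[m_\ell^q]$. Then $m_{\ell+1}^{1-q}-m_\ell^{1-q}\to1-q$, so $m_\ell^{1-q}\asymp\ell$. Let $g_k$ be the distance from $k$ to the set $\{m_1,m_2,\dots\}$, and put
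$$\zeta_\ell:=\sum_{m_\ell<k\le m_{\ell+1}}k^{-1}g_kV_k.$$
Define $G_0:=G_1:=0$ and $G_k:=g_k\operatorname{sgn}\zeta_\ell$ for $m_\ell<k\le m_{\ell+1}$, and let $\Gamma_k:=1+G_k-G_{k-1}$. Then $0\le\Gamma_k\le2$ and $|G_k|\le k^q$, so Conditions 2.2 and 2.3 hold, with $A_k=G_k/k$.

For $n=m_{N+1}$ we have $A_n=0$, and (4.1) and (4.2) give
$$nU_{n+1}-Y(n)=\sum_{\ell=1}^N|\zeta_\ell|-\sum_{k=1}^nA_k\Gamma_kU_k.$$
By Theorem 2.1 and the law of the iterated logarithm, $U_k=O(k^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Since $\max\{q-\frac12,0\}<\frac q2$, the second sum is $o(n^{q/2})$.

The $\zeta_\ell$ are independent centered normal variables. For large $\ell$ their standard deviations are of exact order $m_\ell^{3q/2-1}\asymp m_\ell^{q/2}/\ell$. Apply the strong law of large numbers to the absolute values of the standardized $\zeta_\ell$. It shows that, for some $c>0$, almost surely
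$$\sum_{N/2<\ell\le N}|\zeta_\ell|\ge cn^{q/2}\qquad\text{for all large }N.$$
Since $\frac q2=\frac12-\sigma$, (2.5) fails. □
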